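# The approximability of multi-period traffic routing with steady demands in satellite networks

Claude

*Autonomous unpublished manuscript*

*Keywords:* OR in telecommunications; Routing; Integer programming; Approximation algorithms; Temporary tasks assignment

## Abstract

In the multi-period traffic routing problem of Gamvros and Raghavan, unsplittable requests are routed over $T$ periods and every route change incurs a penalty. We determine, up to a constant factor, the worst-case capacity violation that an efficient algorithm needs in order to approach the optimal cost. We assume that the routes are listed explicitly, that each contains a bounded number of capacitated links (one in a satellite network), and that the share of a link needed by a request varies over time by a bounded factor. A randomized polynomial-time algorithm then finds a routing of cost $1+o(1)$ times the linear programming bound and congestion $O(\log\log T/\log\log\log T)$. This congestion is optimal unless NP has randomized quasi-polynomial-time algorithms. Under the same complexity assumption, the best approximation ratio for offline assignment of $n$ temporary tasks to unrelated machines is $\Theta(\log\log n/\log\log\log n)$. The previous bounds were $2$ and $O(\log n/\log\log n)$.

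## 1. Introduction

A satellite operator that accepts a customer commits part of a transponder, often for years. Moving the customer later disrupts the service and must be paid for. Gamvros and Raghavan (2012) modeled the resulting trade-off as the *multi-period traffic routing* (MPTR) problem. Their formulation has one variable for each *super-path*, that is, each sequence of routes that a request could follow over the horizon. Their experiments show substantial savings over planning one period at a time.

This raises the question of how much harder routing becomes when the periods are coupled. For a single period, the satellite problem is a generalized assignment problem. A fractional solution can then be rounded at no extra cost if capacities are doubled (Shmoys and Tardos, 1993). For $T$ periods, general rounding methods exceed the capacities by a factor, called the *congestion*, of order $\log T/\log\log T$.

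We show that the correct order is $\log\log T/\log\log\log T$ when demands are *steady*, meaning that the share of a link needed by a request varies over time by a bounded factor. The upper bound applies to explicitly listed routes with a bounded number of capacitated links. Request durations, route availability, routing costs and penalties may be arbitrary. The cost is within a factor $1+o(1)$ of the super-path relaxation (Theorem 2). The relaxation has a matching gap (Proposition 2). No efficient algorithm of any kind achieves a smaller order of congestion unless NP has randomized quasi-polynomial-time algorithms (Theorem 3).

When rerouting is forbidden and each route is a single link, the problem becomes offline *temporary tasks assignment* on unrelated machines. Our results determine its approximability as well (Corollary 1 and Theorem 3).

### 1.1. Related literature

Lamothe et al. (2023) give further formulations and polynomial pricing algorithms for routing with path-change penalties. Gupta et al. (2014) show that multi-period matching is hard to approximate when capacities must be respected exactly.

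Azar et al. (2002) studied offline temporary tasks on identical machines. For a fixed number of unrelated machines, Armon et al. (2003) gave an approximation scheme, which Hwang (2026) made efficient. When the number of machines is part of the input, Armon et al. ruled out ratios below $2$. Randomized rounding (Raghavan and Thompson, 1987) gives a nearly logarithmic ratio. Treating the periods as coordinates in vector scheduling gives $O(\log T/\log\log T)$ (Harris and Srinivasan, 2019). We know of no better published bound in either direction.

The closest techniques come from online rounding for tasks that never depart. Lattanzi et al. (2020) and Li and Xian (2021) showed that its optimal ratio on $m$ machines is $\Theta(\log\log m/\log\log\log m)$; see also Krishnaswamy et al. (2023). We borrow their outline: sparsify, round randomly, show in the manner of Beck (1991) that failures form small clusters, and repair the clusters with an exponential potential (Aspnes et al., 1997). This outline suits nested time intervals, where a task finds a constant load on each machine. Crossing intervals are the obstacle, and Sections 3.4 and 3.5 are designed to overcome it.

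Layered hardness constructions for congestion appear in Chuzhoy and Naor (2006). In their scheduling problem a job chooses among different time intervals. Here all alternatives of a task occupy the same interval, which calls for a different reduction.

Section 2 formulates the problem. Section 3 develops the algorithm, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Problem formulation

The periods are $t=1,\dots,T$. Request $l$ is active in an interval of periods. In each of them it has an explicit list of admissible routes with nonnegative costs. It pays a penalty $e_t^l\ge0$ if its routes in periods $t-1$ and $t$ differ.

We call a capacitated arc a *link*. If request $l$ uses link $i$ in period $t$, it takes a share $p_{it}^l>0$ of the capacity. In routing this share is demand divided by capacity, but we allow arbitrary values. Routes with a share above $1$ are infeasible and are deleted. We fix constants $g$ and $\kappa$ and assume the following.

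* **(A1)** Every route contains at most $g$ links.
* **(A2)** $p_{it}^l\le\kappa\,p_{it'}^l$ whenever $l$ has admissible routes through $i$ in both $t$ and $t'$.

In a satellite network with given on-board configurations, only transponders are capacitated, so $g=1$ and the routes are easily listed. Steady demands are also the setting of the baseline experiments of Gamvros and Raghavan, where all demands lie in $[0.75,0.85]$.

A super-path $P$ of request $l$ specifies an admissible route $P_t$ for each active period. Its cost $c_P^l$ includes routing costs and penalties. The super-path relaxation is

$$
\begin{aligned}
\text{(LP)}\qquad z^*=\min\ &\sum_l\sum_P c_P^l x_P^l\\
\text{subject to }\ &\sum_l p_{it}^l\sum_{P:\,i\in P_t}x_P^l\le1 &&\text{for all } i,t,\qquad(1)\\
&\sum_P x_P^l=1,\quad x^l\ge0 &&\text{for all } l.
\end{aligned}
$$

Each $x^l$ is a unit flow in an acyclic network with one node per period and route, so (LP) is solvable in polynomial time. A *routing* chooses one super-path per request. Its congestion is the largest left-hand side of (1).

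In temporary tasks assignment, task $j$ has an interval $I_j$ and a size $p_{ij}\in[0,\infty]$ on machine $i$. It stays on one machine throughout $I_j$. The objective is to minimize the largest load over all machines and times. With $n$ tasks we may take $T\le2n$.

Logarithms are natural, and hidden constants may depend on $g$ and $\kappa$. By adding empty periods we assume that $T$ exceeds a suitable constant. We write
$$\lambda=\log\log T.$$

## 3. Solution approach

### 3.1. Overview

We first cut each request into phases during which it will not be rerouted. Each phase becomes a job with a fixed interval. We then arrange the jobs in levels so that conflicts within a level are few and conflicts between levels are nested. This reduces a problem with $D$ conflicts per job to problems with $(\log D)^{O(1)}$ conflicts per job. Applying the reduction twice gives the main bound.

We use two published results.

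**Local lemma** (Moser and Tardos, 2010). Consider events determined by independent random variables. Suppose each has probability at most $\rho$ and shares variables with at most $\Delta\ge1$ others, where $e\rho(\Delta+1)\le1$. Then resampling finds an outcome avoiding all events, in an expected number of steps at most the number of events.

**Integer rounding** (Karp et al., 1987). Suppose that in each column of a rational matrix $A$ the positive entries sum to at most $k$ and the negative entries sum to at least $-k$. Then each coordinate of a rational vector $y$ can be rounded up or down, in polynomial time, so that no coordinate of $Ay$ increases by more than $k$.

We also use a Chernoff bound. Let $X$ be a sum of independent Bernoulli variables with mean $m$, and let $\beta\ge3$. Since $E[\beta^X]\le e^{(\beta-1)m}\le\beta^{\beta m}$,
$$\Pr[X\ge\beta m+\alpha]\le\beta^{-\alpha}.\tag{2}$$

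### 3.2. Cutting requests into phases

Fix one request and a rational distribution $x$ on its super-paths, with expected cost $z$. Let $x_t(r)$ be the probability of using route $r$ in period $t$. Set $e_t=0$ for the first active period. Given $\varepsilon\in(0,1]$, put $q=\lceil5/\varepsilon\rceil$ and $\eta=1/(2q^6)$.

For an interval $I$, let $m_I(r)=\min_{t\in I}x_t(r)$. Let $C(I)$ be the least $C$ such that the routes of total cost at most $C$ over $I$ have total $m_I$-mass at least $\eta$. If no such $C$ exists, set $C(I)=\infty$. This is filtering in the sense of Lin and Vitter (1992), restricted to mass that persists throughout $I$.

**Lemma 1.** *In polynomial time one can partition the active periods into intervals, called phases, such that*
$$\sum_I\big(C(I)+e_{\min I}\big)\le(1+\varepsilon)z.$$

**Proof.** Dynamic programming finds the best partition, so it suffices to prove existence. Write $x$ as the uniform distribution on a list of $Q$ super-paths, with $q$ dividing $Q$. A *switch* is a route change of one listed super-path. Arrange all periods and switches in one chronological sequence, ordering simultaneous switches arbitrarily. A switch between periods $t-1$ and $t$ has penalty $e_t$.

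Number the switches and draw $\omega$ uniformly from $\{1,\dots,qQ\}$. Cut the sequence immediately after each switch whose number is congruent to $\omega$ modulo $Q/q$. Call the cut *major* if the congruence holds modulo $qQ$. The cuts create *cells* with at most $Q/q$ switches each. The major cuts create *blocks* with at most $q^2$ cells each.

A *run* of a listed super-path is a maximal string of consecutive cells, within one block, that contains none of its switches. The super-path keeps one route during a run. The *opening charge* of the run is the penalty of the switch immediately before it, or zero at the start of the sequence.

At most $Q$ runs begin at a major cut. At most $Q/q$ begin at any other cut, because their super-paths must have switched in the preceding cell. The expected number of times that a given switch is charged is therefore at most
$$\frac qQ\cdot\frac Qq+\frac1{qQ}\cdot Q=1+\frac1q.$$
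Fix $\omega$ so that the opening charges total at most $1+1/q$ times the penalties of all switches.

Group together the runs that occupy the same string of cells. The *value* of a group is its opening charge plus $1+1/q$ times the average routing cost of its runs. Summing size times value over all groups gives at most $(1+1/q)Qz$.

Discard the groups with fewer than $Q/q^5$ runs. Each cell lies in at least $(1-1/q)Q$ runs and at most $q^4$ groups, so it remains covered by at least $(1-2/q)Q$ runs. Dividing the group sizes by $(1-2/q)Q$ thus gives a fractional cover of the cells. Interval matrices are totally unimodular, so there is a cover by remaining groups of total value at most
$$\frac{q+1}{q-2}\,z\le(1+\varepsilon)z.$$

Take a minimal such cover and truncate each group where the next one begins. The pieces that contain periods define the phases. If phase $I$ comes from a group, the opening charge of that group is $e_{\min I}$. By Markov's inequality, at least a $1/(q+1)$ fraction of its runs cost at most $1+1/q$ times the average. These runs belong to at least $\eta Q$ different members of the list, each constant on $I$. Hence $C(I)+e_{\min I}$ is at most the value of the group. □

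### 3.3. Unit systems

A *system* consists of jobs and resources. Job $j$ is active in an interval $I_j$ and has $k$ *options*, with repetitions allowed and the same $k$ for all jobs. Each option is a set of at most $g$ resources. An option of $j$ *covers* $(i,t)$ if it contains $i$ and $t\in I_j$.

The fractional load $\mu_i(t)$ is the number of options covering $(i,t)$, divided by $k$. A *selection* picks one option per job, and its load $X_i(t)$ is the number of selected options covering $(i,t)$.

A job *uses* every resource that occurs in any of its options. Two jobs *meet* if their intervals intersect and they use a common resource. The system is *$D$-bounded* if $k\le D$ and each job meets at most $D$ others. We write $R(D;\alpha,\beta)$ for the statement that, in every $D$-bounded system, a selection satisfying
$$X_i(t)\le\alpha+\beta\mu_i(t)\qquad\text{for all } i,t$$
can be found in expected polynomial time.

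**Lemma 2.** *Let $3\le\beta\le D$ and $1\le k'\le D$. In a $D$-bounded system one can choose $k'$ options per job, with repetitions and in expected polynomial time, so that at most $\beta k'\mu_i(t)+O(\log D/\log\beta)$ chosen options cover each $(i,t)$. In particular, $R(D;O(\log D/\log\beta),\beta)$ holds.*

**Proof.** Draw the options uniformly and independently. By (2), the number covering $(i,t)$ reaches $\beta k'\mu_i(t)+\alpha$ with probability at most $\beta^{-\alpha}$. This event is specified by $i$ and the set of jobs that use $i$ and are active at $t$. That set has at most $D+1$ members, and each job takes part in at most $kg(2D+1)$ distinct events. The local lemma applies with $\Delta=O(D^3)$ and $\alpha=O(\log D/\log\beta)$. □

**Lemma 3.** *In polynomial time one can split each resource into copies, distributing its occurrences among them, so that at most $2k^2$ options cover any copy in any period. A selection with $X\le\alpha+\beta\mu$ in the new system has $X\le\alpha+(\beta+\alpha/k)\mu$ in the original one.*

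**Proof.** Consider the intervals of the options containing resource $i$. Remove a minimal subfamily with the same union, and repeat on the remainder. Each removed family covers a period at most twice. If a family covers $t$, so do all earlier families, and hence its index is at most $k\mu_i(t)$. Give each $k^2$ consecutive families their own copy. At most $1+\mu_i(t)/k$ copies are covered in period $t$. Summing the load bound over these copies proves the claim. □

Neither operation creates new pairs of jobs that meet.

### 3.4. Arranging jobs in levels

Consider a $D$-bounded system in which at most $2k^2$ options cover each $(i,t)$, and put $d=4gk^3$. A job that is active at $t$ then meets at most $d/2$ other jobs active at $t$.

We will give each job an integer level $\ell(j)$ and one of four classes. Within a class, call $j'$ a *parent* of $j$ if they meet and $\ell(j')>\ell(j)$. The *ancestors* of $j$ are the jobs reachable from $j$ by chains of parents, including $j$ itself.

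**Lemma 4.** *Levels and classes can be computed in polynomial time so that, within each class:*

*(a) each job has at most $d$ parents, and their intervals contain its interval;*

*(b) each job meets at most $17d^2$ jobs of its own level;*

*(c) each job has $(dD)^{O(1)}$ ancestors and is an ancestor of $(dD)^{O(1)}$ jobs.*

**Proof.** Draw an arc $j\to j'$ if the jobs meet and $I_{j'}$ contains an endpoint of $I_j$. Out-degrees are at most $d$. Any two jobs that meet are joined in at least one direction. Define weights by the linear equations
$$w_j=1+\frac1{4d}\sum_{j'\to j}w_{j'}+\frac1{4D}\sum_{j'\text{ meets }j}w_{j'}.\tag{3}$$
The coefficient matrix on the right is nonnegative with column sums at most $1/2$. Hence there is a unique solution, and it satisfies $w_j\ge1$. Set
$$\ell(j)=\lfloor\log_{4d}w_j\rfloor,\qquad B=\lceil\log_{4d}(4D)\rceil.$$

By (3), an arc $j\to j'$ implies $\ell(j')\ge\ell(j)-1$, and the levels of jobs that meet differ by at most $B$. Call $\lfloor\ell(j)/B\rfloor$ the *band* of $j$. Classify the jobs by the parities of their level and band. Jobs of one class that meet then lie in the same band.

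(a) If $j'$ is a parent of $j$, then $\ell(j')\ge\ell(j)+2$, so there is no arc $j'\to j$. Thus $I_j$ intersects $I_{j'}$ but contains neither of its endpoints. It follows that $I_j\subset I_{j'}$ and $j\to j'$.

(b) An in-neighbor of $j$ on the same level contributes more than $w_j/(16d^2)$ to (3). There are therefore fewer than $16d^2$ of them, in addition to at most $d$ out-neighbors.

(c) A chain of parents stays in one band and has fewer than $B$ steps. So a job has at most $Bd^B$ ancestors. Conversely, iterating (3) gives
$$w_j\ge(4d)^{-s}\sum_{j'}w_{j'},$$
where the sum is over the jobs that reach $j$ by a chain of $s$ parents. Each of them lies in the band of $j$, so $w_{j'}>(4d)^{-B}w_j$. Hence $j$ is an ancestor of at most $B(4d)^{2B}$ jobs. Finally, $(4d)^B\le16dD$. □

### 3.5. Reducing the number of conflicts

**Proposition 1.** *Let $D$ be sufficiently large, let $a$ be an integer with $3\le a\le\log D$, and let $\alpha\ge1$ and $0\le\beta\le\log D$. Then $R((\log D)^{13};\alpha,\beta)$ implies*
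$$R\Big(D;\ O\Big(\alpha\,\frac{\log\log D}{\log a}\Big),\ O(a\alpha+\beta)\Big).$$

**Proof.** *Preparation.* Apply Lemma 2 with multiplier $3$ to leave $k=2\lceil\log D\rceil^2$ options per job. This replaces $\mu$ by at most $3\mu+O(1/\log D)$. Then apply Lemmas 3 and 4, with $d=O(\log^6D)$.

It suffices to prove the claimed bound within each of the four classes. Adding the classes multiplies the additive term by four. Undoing Lemma 3 adds $O(\alpha)$ to the multiplier. Undoing the sampling adds $O((a\alpha+\beta)/\log D)=O(\alpha)$ to the additive term. From now on we consider one class.

*First pass.* Let $\Gamma(j)$ consist of $j$, its parents, and the jobs of its own level that it meets. Then $|\Gamma(j)|\le\gamma:=19d^2$.

Every job draws an option uniformly and independently. Job $j$ *fails* if, for some resource $i$ that it uses and some $t\in I_j$, at least $a\mu_i(t)+\alpha_0$ jobs of $\Gamma(j)$ draw options covering $(i,t)$. As $t$ varies, the set of active jobs in $\Gamma(j)$ takes at most $2\gamma+1$ values. By (2),
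$$\Pr[j\text{ fails}]\le kg(2\gamma+1)a^{-\alpha_0}\le e^{-2}\gamma^{-4}$$
for a suitable $\alpha_0=O(\log\log D/\log a)$.

Jobs that do not fail keep their options. Among those whose options cover a given $(i,t)$, take one of lowest level. All the others belong to its set $\Gamma$, so their total load is at most
$$a\mu_i(t)+\alpha_0.\tag{4}$$

For a failed job $j$, let $S(j)$ contain $j$ and all jobs reachable from it by chains of failed parents. We claim that draws can be found for which
$$|S(j)|\le(\log D)^{O(1)}\qquad\text{for every failed } j.\tag{5}$$

Fix $j$ and $t\in I_j$. Form a graph $G$ on the jobs active at $t$, joining two jobs when their sets $\Gamma$ intersect. Any job $j''$ belongs to $\Gamma(j')$ for at most $\gamma$ vertices $j'$ of $G$. Indeed, at most $17d^2+1$ such vertices have the level of $j''$. If there is one of lower level, then $j''$ is itself active at $t$ by Lemma 4(a), and so meets at most $d$ vertices of $G$. Closed neighborhoods in $G$ therefore have at most $\gamma^2$ vertices.

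By Lemma 4(a), $S(j)$ is a connected vertex set of $G$. Suppose it has at least $u\gamma^2$ members. Starting from $j$, repeatedly choose a member of $S(j)$ at distance exactly two from the set already chosen. This yields $u$ failed jobs that are pairwise nonadjacent in $G$ and connected in $G^2$.

The graph $G^2$ has degree at most $\gamma^4$, so at most $(e\gamma^4)^u$ connected sets of size $u$ contain $j$. Pairwise nonadjacent jobs have disjoint sets $\Gamma$ and fail independently. Hence
$$\Pr\big[j\text{ fails and }|S(j)|\ge u\gamma^2\big]\le e^{-u}.$$

This event can be checked in polynomial time. It is determined by the draws in $\Gamma(j')$ for the ancestors $j'$ of $j$. By Lemma 4(c) and $D$-boundedness, each such event involves $D^{O(1)}$ draws, and each draw is involved in $D^{O(1)}$ events. The local lemma with $u=O(\log D)$ proves (5).

*Second pass.* We now select options for the failed jobs, in decreasing order of level. Let $\mu_i^\ell(t)$ and $X_i^\ell(t)$ be the fractional and selected loads of the failed jobs of level $\ell$.

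For such a job $j$, call a resource $i$ that it uses *light for $j$* if $\mu_i^\ell(t')\le1/(8a)$ for some $t'\in I_j$. Let $\nu_i^\ell(t)$ be the part of $\mu_i^\ell(t)$ due to jobs for which $i$ is light. Then
$$\nu_i^\ell(t)\le\frac1{4a}.\tag{6}$$
To see this, fix a witness $t'$ for each contributing job. The jobs with witnesses at or before $t$ are all active at the latest of these witnesses, so they contribute at most $1/(8a)$. The remaining jobs are treated symmetrically.

Let $Y_i^\ell(t)=1$ if a failed job of level $\ell$ for which $i$ is light selects an option covering $(i,t)$, and let $Y_i^\ell(t)=0$ otherwise. We maintain prices $\pi_i(t)$, initially equal to $1$. After processing level $\ell$ we set
$$\pi_i(t)\leftarrow\pi_i(t)\,\big(1-2a\nu_i^\ell(t)\big)\,a^{Y_i^\ell(t)}.\tag{7}$$

When the level of $j$ is reached, the price of every resource used by $j$ is constant on $I_j$. This holds because only parents of $j$ have affected that price within $I_j$, and they are active throughout $I_j$. We may therefore define the price of an option of $j$ as the total price of its resources that are light for $j$.

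Job $j$ retains its $k/2$ cheapest options. Each has price at most twice the average over all $k$ options. By Lemma 4(b), the failed jobs of level $\ell$ with their retained options form a $(\log D)^{13}$-bounded system. Its fractional load is at most $2\mu^\ell$, so the hypothesis gives a selection with $X^\ell\le\alpha+2\beta\mu^\ell$. If $X_i^\ell(t)>0$, then either $Y_i^\ell(t)=1$ or $\mu_i^\ell(t)>1/(8a)$. Consequently,
$$X_i^\ell(t)\le\alpha Y_i^\ell(t)+(8a\alpha+2\beta)\,\mu_i^\ell(t).\tag{8}$$

*Bounding the sum of the $Y^\ell$.* Fix a resource $i^*$ and a period $t$, and omit $t$ from the notation. Among the failed jobs that are active at $t$ and use $i^*$, let $j$ have the lowest level. If there is none, the second pass puts no load on $(i^*,t)$. All members of $S(j)$ are active at $t$.

For each integer $\ell\ge\ell(j)$, let $W_\ell$ be the set of resources used by members of $S(j)$ of level at most $\ell$. Let $\Phi_\ell$ be the total price of $W_\ell$ just before level $\ell$ is processed. We show that $\Phi_{\ell-1}\le\Phi_\ell$ for $\ell>\ell(j)$.

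Suppose $i\in W_{\ell-1}$ and $Y_i^\ell=1$. The job responsible is a failed parent of a member of $S(j)$, so it belongs to $S(j)$. Let $\pi$ denote the prices before level $\ell$. Summing the prices of the options selected by the level-$\ell$ members of $S(j)$ gives
$$\sum_{i\in W_{\ell-1}}\pi_iY_i^\ell\le2\sum_{i\in W_\ell}\pi_i\nu_i^\ell.$$
By (6), (7) and $W_{\ell-1}\subseteq W_\ell$,
$$\Phi_{\ell-1}\le\sum_{i\in W_{\ell-1}}\pi_i\big(1-2a\nu_i^\ell+aY_i^\ell\big)\le\sum_{i\in W_\ell}\pi_i\big(1-2a\nu_i^\ell\big)+2a\sum_{i\in W_\ell}\pi_i\nu_i^\ell=\Phi_\ell.$$

The price of $i^*$ before level $\ell(j)$ is thus at most the initial potential, which is at most $kg|S(j)|$. On the other hand, $1-y\ge e^{-2y}$ for $0\le y\le1/2$, so this price is at least
$$e^{-4a\mu_{i^*}}\,a^{\sum_{\ell>\ell(j)}Y_{i^*}^\ell}.$$
Level $\ell(j)$ adds at most one to the sum, and lower levels add nothing. By (5),
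$$\sum_\ell Y_{i^*}^\ell\le O\Big(\frac{\log\log D}{\log a}\Big)+4a\mu_{i^*}.$$
Summing (8) over the levels and adding (4) completes the proof. □

### 3.6. The main bounds

**Theorem 1.** *Suppose each job $j$ has an interval $I_j\subseteq\{1,\dots,T\}$, sizes $p_{ij}\in(0,1]$, and a rational distribution $y_j$ on routes with at most $g$ links. Let*
$$F_i(t)=\sum_{j:\,t\in I_j}p_{ij}\sum_{r\ni i}y_{jr}.$$
*In expected polynomial time one can choose a route from the support of each $y_j$ so that the load of every link $i$ in every period $t$ is*
$$O\big(\lambda/\log\lambda+\sqrt\lambda\,F_i(t)\big).$$

**Proof.** Replace link $i$ in the routes of job $j$ by the resource $(i,s)$, where $2^{-s-1}<p_{ij}\le2^{-s}$. Let $\mu^0$ denote the total $y$-mass on a resource in a period.

Put $k=gT$. Form a matrix with one column per variable $y_{jr}$. It has a 0–1 incidence row for each resource and period, and a row for each job with entry $-k$ on that job's variables. Apply integer rounding to $2ky$. Each job receives at least $2k-1$ routes from its support, counted with multiplicity. Keeping $k$ of them gives a system with $\mu\le2\mu^0+1$. After Lemma 3, each job meets at most $kg\cdot T\cdot2k^2=2k^4$ others.

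Set
$$D_0=2k^4,\qquad D_1=(\log D_0)^{13},\qquad D_2=(\log D_1)^{13},\qquad a=\lceil\sqrt\lambda\rceil.$$
Then $\log D_1=\Theta(\lambda)$ and $\log D_2=\Theta(\log a)$. Lemma 2 gives $R(D_2;O(1),a)$. Proposition 1 then gives $R(D_1;O(1),O(a))$, and a second application gives
$$R\big(D_0;O(\lambda/\log\lambda),O(a)\big).$$

After undoing Lemma 3, resource $(i,s)$ carries $O\big(\lambda/\log\lambda+a\mu^0_{(i,s)}(t)\big)$ jobs in period $t$. Multiply by $2^{-s}$ and sum over $s$. The theorem follows from $\sum_s2^{-s}\le2$ and $\sum_s2^{-s}\mu^0_{(i,s)}(t)\le2F_i(t)$. □

**Corollary 1.** *Offline assignment of $n$ temporary tasks to any number of unrelated machines has an $O(\log\log n/\log\log\log n)$-approximation running in expected polynomial time.*

**Proof.** Place tasks of size zero first. Try every candidate $p^*$ for the largest size used by an optimal assignment. Forbid larger sizes and find a fractional assignment with the least maximum load $M$. For the correct candidate, $\max(p^*,M)$ is at most the optimum. Divide all sizes by this number and apply Theorem 1 with $g=1$. □

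**Theorem 2.** *Assume (A1) and (A2), and suppose (LP) is feasible. For any rational $\varepsilon\in(0,1]$, one can find in expected polynomial time a routing of cost at most $(1+\varepsilon)z^*$ and congestion*
$$O\big(\lambda/\log\lambda+\varepsilon^{-6}\sqrt\lambda\big).$$
*In particular, cost $(1+o(1))z^*$ is attainable with congestion $O(\log\log T/\log\log\log T)$ as $T\to\infty$.*

**Proof.** Solve (LP) and apply Lemma 1 to every request. Turn each phase $I$ of request $l$ into a job $j$ with sizes $p_{ij}=\max_tp_{it}^l$. Let $y_j$ be proportional to $m_I$ on the routes of cost at most $C(I)$ over $I$.

Then $y_{jr}\le x_t(r)/\eta$ for all $t\in I$, so (1) and (A2) give $F_i(t)\le\kappa/\eta=O(\varepsilon^{-6})$. Theorem 1 yields the congestion bound. Every route in the support of $y_j$ is admissible throughout $I$, and routes change only between phases. Lemma 1 therefore yields the cost bound. For the last assertion, take $\varepsilon=\Theta(\lambda^{-1/13})$. □

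## 4. Lower bounds

Both lower bounds use unit tasks, each with a set of eligible machines. Their intervals are *laminar*: any two are nested or disjoint.

Such an instance is also a satellite instance with $g=\kappa=1$. Each machine becomes a transponder of capacity one. Each task becomes a request whose endpoints see exactly its eligible transponders. With zero routing costs and unit penalties, the routings of cost zero are exactly the task assignments. The bounds below thus hold even if the cost may exceed the optimum by an arbitrary finite factor.

### 4.1. The gap of the relaxation

The following construction lays out in time all possible plays of an online adversary of the kind used by Azar et al. (1995) and Lattanzi et al. (2020).

**Proposition 2.** *For infinitely many $T$ there is a satellite instance with $z^*=0$ in which every routing of cost zero has congestion $\Omega(\log\log T/\log\log\log T)$.*

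**Proof.** Fix $k\ge2$. A gadget of depth zero is one period on one machine, with no tasks. A gadget of depth $s$ divides $k^s$ machines into groups of $k$. Each group has one task, which is eligible on that group and active throughout the gadget. The time span has one window for each way of choosing one machine per group. That window contains a gadget of depth $s-1$ on the chosen machines.

Take depth $k$. Spreading every task uniformly gives loads at most $1$. Given an integral assignment, repeatedly enter the window that matches its choices. This leads to a machine with load $k$. Since $T\le k^{k^k}$, we have $\log\log T=O(k\log k)$. □

### 4.2. Hardness of approximation

A *Label Cover* instance is a bipartite graph $(U,V,E)$ with a map $\varphi_e:[K]\to[K]$ on every edge. A labeling $\chi$ satisfies $e=uv$ if $\varphi_e(\chi(u))=\chi(v)$.

We use the following consequence of Arora et al. (1998) and Raz (1998). For $0<\delta\le1/2$, a 3SAT formula of size $n_0$ can be transformed in time $n_0^{O(\log(1/\delta))}$ into a Label Cover instance with $K=(1/\delta)^{O(1)}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a $\delta$ fraction of the edges.

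**Theorem 3.** *Consider $n$ unit temporary tasks with eligibility sets and laminar intervals.*

*(a) For every constant $h\ge2$, it is NP-hard to distinguish optimum at most $1$ from optimum at least $h$.*

*(b) For some constant $\theta>0$, no polynomial-time algorithm has approximation ratio $\theta\log\log n/\log\log\log n$ unless NP has quasi-polynomial-time algorithms. The same holds with randomized algorithms on both sides.*

**Proof.** Take a Label Cover instance with $\delta=1/(2h^4)$. Put $m_0=h^2$ and $m_{s+1}=m_s-s$, so that $m_s\ge h$ for $s\le h$.

We build instances $H_0,\dots,H_h$. Every period of $H_s$ carries a *list* of $m_s$ distinct machines, and the following two properties hold.

* **(Y)** If the formula is satisfiable, some assignment has all loads at most $1$ and, in every period, occupies at most $s$ machines of that period's list.
* **(N)** If the formula is unsatisfiable, every assignment has a period in which all listed machines have load at least $s$.

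The instance $H_0$ has one period, $m_0$ listed machines and no tasks. Suppose $H_s$ has been built and has $T_s$ periods.

*A family of injections.* A *type* is a pair $(u,A)$ with $u\in U$, $A\subseteq[m_s]$ and $|A|=s+1$. Let $J$ be the number of types and put $M=2JT_s^K$. A *slot* is a tuple $(u,A,y,a)$ consisting of a type, an index $y\in[M]$ and a label $a\in[K]$. Let $\sigma=JMK$ be the number of slots, and choose a prime $Z\in[\sigma^2,2\sigma^2]$. Identify the slots with distinct elements of $\mathbb F_Z$.

Let $\mathcal F$ consist of the polynomials of degree less than $2K$ over $\mathbb F_Z$ that are injective on the slots. This family has the following property.

> (∗) For every $G\subseteq\mathbb F_Z$ with $|G|\ge Z/T_s$, there is $f\in\mathcal F$ such that each type $(u,A)$ has an index $y$ with $f(u,A,y,a)\in G$ for all $a\in[K]$.

Indeed, a random polynomial of degree less than $2K$ has $2K$-wise independent uniform values. It fails to be injective on the slots with probability less than $1/2$. For a fixed type, the $M$ indices succeed pairwise independently, each with probability at least $T_s^{-K}$. By Chebyshev's inequality, all of them fail with probability at most $T_s^K/M=1/(2J)$. A union bound proves (∗).

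*Construction of $H_{s+1}$.* Take $Z$ copies of $H_s$, indexed by $\mathbb F_Z$, on disjoint machines and a common time axis. Divide each period $\tau$ into windows $(\tau,f)$, one for each $f\in\mathcal F$. An old task is active in all windows of its periods.

Within window $(\tau,f)$, write $[u,A,y,a,i]$ for the machine in position $i$ of the list of $\tau$ in copy $f(u,A,y,a)$. For every type $(u,A)$ and every $y\in[M]$, add a task $(u,A,y)$ that is active throughout the window. Its eligible machines are
$$[u,A,y,a,i],\qquad a\in[K],\ i\in A.$$

Finally, divide the window into periods. There is one period for each sequence of $m_{s+1}$ such machines $[u_r,A_r,y_r,a_r,i_r]$ satisfying two conditions:

1. The positions $i_r$ are distinct.
2. There are edges $e_r=u_rv$, with a common endpoint $v\in V$, for which the values $\varphi_{e_r}(a_r)$ are distinct.

The sequence is the list of that period. The intervals remain laminar. If no such sequence exists, the proof of (N) below shows that the formula is satisfiable, and we output a trivial instance.

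*Proof of (Y).* Let $\chi$ satisfy every edge. Use the same assignment, given by (Y) for $H_s$, in all copies. In period $\tau$ it occupies at most $s$ list positions, so every set $A$ contains a free position $i$. Assign task $(u,A,y)$ to $[u,A,y,\chi(u),i]$ for such a position. Since $f$ is injective, different new tasks of a window use different copies. All loads therefore remain at most $1$.

By condition 1, old tasks occupy at most $s$ machines of a new list. A new task can occupy its $r$th machine only if $a_r=\chi(u_r)$, which implies $\varphi_{e_r}(a_r)=\chi(v)$. By condition 2, this happens for at most one $r$.

*Proof of (N).* Fix an assignment. By induction, each copy has an old period in which its old tasks put load at least $s$ on all listed machines. Some period $\tau$ serves a set $G$ of at least $Z/T_s$ copies. Choose $f$ by (∗) and consider window $(\tau,f)$. For every type, designate a task all of whose eligible machines lie in copies from $G$. The machine to which a designated task is assigned has load at least $s+1$ throughout the window.

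For $u\in U$, let $P_u$ be the set of positions taken by the designated tasks of the types $(u,A)$. This set intersects every $(s+1)$-subset of $[m_s]$, so
$$|P_u|\ge m_s-s=m_{s+1}.$$
For each $i\in P_u$, fix one of these tasks that takes position $i$, and let $a(u,i)$ be the label in the name of its machine.

For each $v\in V$, choose a maximal collection of pairs $(e,i)$, with $e=uv$ and $i\in P_u$, in which both the positions $i$ and the values $\varphi_e(a(u,i))$ are distinct. If some collection has at least $m_{s+1}$ pairs, the machines of $m_{s+1}$ of them form a list. This proves (N).

Otherwise, let $L_v$ be the set of values in the collection of $v$, so that $|L_v|<m_{s+1}$. For every edge $e=uv$, some position $i\in P_u$ is absent from that collection. Maximality then gives $\varphi_e(a(u,i))\in L_v$. Label each $u$ by $a(u,i)$ for a uniformly random $i\in P_u$, and each non-isolated $v$ by a uniformly random element of $L_v$. Every edge is satisfied with probability at least $h^{-4}>\delta$, a contradiction.

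*Size.* Let $N_s\ge2$ bound the size of $H_s$ and that of the Label Cover instance. We have $J\le2^{h^2}N_s$, $|\mathcal F|\le Z^{2K}$, and at most $(\sigma h^2)^{h^2}$ periods per window. Since $K=h^{O(1)}$, we may take $N_{s+1}=N_s^{h^{O(1)}}$. Thus $H_h$ can be built in time
$$n_0^{\,h^{O(h)}}.$$

Its optimum is at most $1$ if the formula is satisfiable and at least $h$ otherwise. A constant $h$ gives (a). For (b), take $h=\lfloor\log\log n_0/\log\log\log n_0\rfloor$. The reduction then takes quasi-polynomial time, and $\log\log n=O(\log\log n_0)$. Hence $h=\Omega(\log\log n/\log\log\log n)$. □

## 5. Concluding remarks

Under (A1) and (A2), coupling the periods makes an unbounded capacity violation unavoidable for efficient algorithms unless P = NP. That violation grows only doubly logarithmically with the horizon, whatever the number of requests or transponders. Under the assumption of Theorem 3(b), rounding the super-path relaxation is optimal up to a constant factor in congestion.

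Neither (A1) nor (A2) can simply be dropped. Without them, either the links or the periods can serve as the coordinates of a vector scheduling instance. That problem has nearly logarithmic hardness in the dimension under a similar complexity assumption (Sandeep, 2021).

Our bounds are asymptotic and have large constants, and we make no claim about computational performance. We have also taken the on-board configurations as given. Guarantees for choosing configurations together with routes remain open, as does the question of whether cost at most $z^*$ can be achieved with the same congestion.

## References

Armon, A., Azar, Y., Epstein, L., Regev, O., 2003. Temporary tasks assignment resolved. Algorithmica 36 (3), 295–314.

Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M., 1998. Proof verification and the hardness of approximation problems. Journal of the ACM 45 (3), 501–555.

Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., Waarts, O., 1997. On-line routing of virtual circuits with applications to load balancing and machine scheduling. Journal of the ACM 44 (3), 486–504.

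Azar, Y., Naor, J., Rom, R., 1995. The competitiveness of on-line assignments. Journal of Algorithms 18 (2), 221–237.

Azar, Y., Regev, O., Sgall, J., Woeginger, G.J., 2002. Off-line temporary tasks assignment. Theoretical Computer Science 287 (2), 419–428.

Beck, J., 1991. An algorithmic approach to the Lovász local lemma I. Random Structures and Algorithms 2 (4), 343–365.

Chuzhoy, J., Naor, J., 2006. New hardness results for congestion minimization and machine scheduling. Journal of the ACM 53 (5), 707–721.

Gamvros, I., Raghavan, S., 2012. Multi-period traffic routing in satellite networks. European Journal of Operational Research 219, 738–750.

Gupta, A., Talwar, K., Wieder, U., 2014. Changing bases: multistage optimization for matroids and matchings. In: Proceedings of ICALP.

Harris, D.G., Srinivasan, A., 2019. The Moser–Tardos framework with partial resampling. Journal of the ACM 66 (5).

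Hwang, J., 2026. An EPTAS for vector scheduling with time intervals. arXiv:2609.33493.

Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V., 1987. Global wire routing in two-dimensional arrays. Algorithmica 2, 113–129.

Krishnaswamy, R., Li, S., Suriyanarayana, V., 2023. Online unrelated-machine load balancing and generalized flow with recourse. In: Proceedings of STOC. arXiv:2211.16216.

Lamothe, F., Rachelson, E., Haït, A., Baudoin, C., Dupé, J.-B., 2023. Dynamic unsplittable flows with path-change penalties: new formulations and solution schemes for large instances. arXiv:2303.15558.

Lattanzi, S., Lavastida, T., Moseley, B., Vassilvitskii, S., 2020. Online scheduling via learned weights. In: Proceedings of SODA.

Li, S., Xian, J., 2021. Online unrelated machine load balancing with predictions revisited. In: Proceedings of ICML, PMLR 139, 6523–6532.

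Lin, J.-H., Vitter, J.S., 1992. ε-approximations with minimum packing constraint violation. In: Proceedings of STOC.

Moser, R.A., Tardos, G., 2010. A constructive proof of the general Lovász local lemma. Journal of the ACM 57 (2).

Raghavan, P., Thompson, C.D., 1987. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7 (4), 365–374.

Raz, R., 1998. A parallel repetition theorem. SIAM Journal on Computing 27 (3), 763–803.

Sandeep, S., 2021. Almost optimal inapproximability of multidimensional packing problems. In: Proceedings of FOCS.

Shmoys, D.B., Tardos, É., 1993. An approximation algorithm for the generalized assignment problem. Mathematical Programming 62, 461–474.
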